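\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Image}{Im}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The Best Possible Neighborhood Similarity Measure\\ for the Role Extraction Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The indirect approach to role extraction builds a similarity matrix from the neighborhoods of the nodes and reads the roles from its dominant subspace. We determine how close this subspace can be to the true role subspace, over all similarity measures of finite range. The setting is the stochastic block model with directed, undirected or signed edges and with bounded, role-independent expected degrees. The answer is a matrix $Q$, the covariance of a best linear predictor on a random tree. No measure has overlap larger than $Q$. Some measures come arbitrarily close to it and have exactly $\rank Q$ dominant eigenvalues. Whenever $Q$ carries information on the roles, it falls strictly short of the Bayes accuracy on the tree.
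\end{abstract}

\section{Introduction}

Role extraction, or block modeling, summarizes a network by sorting its nodes into a few classes so that the connections of a node depend mainly on its class. Communities are one example, and bipartite and cyclic structures are others. Direct methods fit an assignment to the graph \cite{RW}. Indirect methods compute a similarity matrix from the neighborhoods of the nodes and then cluster the rows of a basis of its dominant subspace. Many similarity measures are in use, and one would like to know how good the best of them can be.

Marchand, Gallivan, Huang and Van Dooren \cite{MGHV} analyzed the neighborhood pattern similarity measure of Browet and Van Dooren \cite{BV}. For an ideal graph with $q$ roles and assignment matrix $Z$, they showed that the image of the similarity matrix lies in $\Image Z$ and determines the roles. For a perturbed graph they asked whether $q$ can still be read from the spectrum, and whether the dominant subspace remains near $\Image Z$. Barbarino, Noferini and Van Dooren \cite{BNV} gave positive answers for block models with growing degrees and a strong signal. When the average degree is bounded, no method recovers $\Image Z$ exactly, and the second question becomes a quantitative one.

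Earlier work on bounded degrees treats one matrix at a time. The non-backtracking matrix has informative eigenvectors above the Kesten--Stigum threshold \cite{KMM,BLM}, and Liu, Mohanty and Raghavendra \cite{LMR} reached the corresponding threshold in very general planted models by using matrix weights. Among symmetric matrices, the Bethe Hessian \cite{SKZ} has been tuned in \cite{DCT} and analyzed in \cite{MRW,SZ}. Recently, Dong and McKenzie \cite{DM} identified its outlier eigenspaces and proved that they have positive overlap with the communities throughout the Kesten--Stigum regime. These results do not say whether another matrix would be more accurate. Mossel, Neeman and Sly \cite{MNS} suggested, as an intuition, that linearity keeps spectral methods from being optimal. A similarity matrix, however, may be an arbitrary nonlinear function of the graph.

In this paper, we optimize over all similarity measures whose entries are determined by neighborhoods of some fixed radius. We define a $q\times q$ matrix $Q$ by a recursion on the limiting tree, and we prove that it is the best possible overlap between a dominant subspace and $\Image Z$. Theorem~\ref{thm:upper} is the upper bound, and Theorem~\ref{thm:lower} shows that it is attained up to any $\eps>0$. The measure that attains it has numerical rank equal to $\rank Q$, and Theorem~\ref{thm:rank} says when this rank is $q$. One measure can serve a whole compact family of role structures, at the price of a larger rank (Corollary~\ref{cor:universal}). The optimum is strictly below the Bayes accuracy on the tree (Theorem~\ref{thm:gap}), which turns the intuition of \cite{MNS} into a theorem about eigenspaces. Lastly, for equal communities and for block cycles the optimal squared cosine is $\E[\mathcal C/(1+\mathcal C)]$, where $\mathcal C$ is an electrical conductance of the tree.

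Several ingredients come from earlier work. The link between linear estimation on a tree and conductance is due to Evans, Kenyon, Peres and Schulman \cite{EKPS}. The threshold in Theorem~\ref{thm:rank} is the Kesten--Stigum criterion \cite{KS}, whose matrix form appears in \cite{LMR}. Our upper bound is related to the absolute continuity of spectral measures of factor of i.i.d.\ processes \cite{BaV}. A transfer operator similar to the one in Lemma~\ref{lem:transfer} is used in \cite{DM}, and Appendix~A adapts arguments from \cite{BLM,FM,LMR,WF}.

\section{Role Extraction Problem}

In this section, we define the random graphs, the class of similarity measures and the limiting tree. We write whp for ``with probability tending to one as $n\to\infty$'', and $o_P(1)$ for a term that tends to zero in probability. The letter $c$ denotes constants independent of $n$, except where it indexes the children of a node.

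\subsection{Role Models}

Every edge has a type $a$ in a finite set with an involution $a\mapsto\bar a$. An edge of type $a$ from $i$ to $j$ has type $\bar a$ from $j$ to $i$. A directed graph has the two types $O$ (outgoing) and $I=\bar O$ (incoming). An undirected graph has one type, and a signed undirected graph has two types, each equal to its conjugate.

The $n$ nodes receive independent roles $\sigma_i\in\{1,\dots,q\}$ with law $\pi>0$. Given the roles, each pair $i<j$ independently carries an edge of type $a$ with probability $B^a_{\sigma_i\sigma_j}/n$, and no edge with the remaining probability. We assume throughout that
\[
B^{\bar a}=(B^a)^\top,\qquad B^a_{st}>0,\qquad B^a\pi=d_a\mathbf 1 .
\]
The last condition is the usual one that degrees do not reveal roles. We put $d=\sum_a d_a$ and note that $d_{\bar a}=d_a$.

Choose vectors $u(s)\in\R^q$ with first coordinate $1$ and $\sum_s\pi_su(s)u(s)^\top=I$. Then
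\[
B^a_{st}=d_a\,u(s)^\top M_a\,u(t),\qquad M_a=1\oplus M_a^\circ,\qquad M_{\bar a}=M_a^\top .
\]
The positivity of $B^a$ gives $\|M_a^\circ\|\le1-\min_{s,t}B^a_{st}/d_a<1$. We denote the first coordinate axis by $V_0$.

Let $U$ be the $n\times q$ matrix with rows $u(\sigma_i)^\top/\sqrt n$. Its image is that of the assignment matrix $Z$, and $U^\top U=I+o_P(1)$. The \textbf{overlap} of a subspace with orthogonal projector $\Pi$ is the $q\times q$ matrix $U^\top\Pi U$. Asymptotically, its eigenvalues are the squared cosines of the principal angles between the subspace and $\Image Z$.

\subsection{Neighborhood Similarity Measures}

Let $G_R(i)$ be the ball of radius $R$ around $i$ in a graph $G$, with its edge types. Distances ignore orientations.

\begin{definition}
A \textbf{local rule} $S$ of radius $R$ assigns to every finite graph $G$ a real matrix $S_G$ indexed by its nodes. The entry $(i,j)$ is zero if $j\notin G_R(i)$, and otherwise depends only on the isomorphism class of $(G_R(i),i,j)$. The rule is \textbf{bounded} if $\sup_G\|S_G\|<\infty$. A \textbf{neighborhood similarity measure} is a local rule with symmetric values.
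\end{definition}

Examples are the Jaccard and cosine similarities, regularized Laplacians and Bethe Hessians. So are the neighborhood pattern matrices of \cite{BV,MGHV},
\begin{equation}\label{eq:nps}
S_k=\sum_{\ell=1}^k\beta^{2(\ell-1)}N_\ell,\qquad N_\ell=AN_{\ell-1}A^\top+A^\top N_{\ell-1}A,\quad N_0=I,
\end{equation}
where $A$ is the adjacency matrix.

The bounded local rules form an algebra $\cA$ that is closed under transposition. A \textbf{cutoff} for a rule $S$ of radius $R$ is the diagonal rule $\chi$ with entries $1\{|G_{2R}(i)|\le\nu\}$. The rule $\chi S$ is bounded, since its entries take finitely many values and each row and column has at most $\nu$ nonzero entries.

\subsection{The Limiting Tree}

Let $T$ be the tree with root $o$ in which every node independently has a Poisson$(d_a)$ number of children of each type $a$. Given $T$, the root has a role with law $\pi$, and a type $a$ child of a node with role $s$ has role $t$ with probability $\pi_tB^a_{st}/d_a$. This conditional law does not depend on the choice of root. We write $|v|$ for the depth of $v$, $T_v$ for the subtree of its descendants, and $u_v=u(\sigma_v)$. Let $M_{vw}$ be the product of the matrices $M_a$ along the path from $v$ to $w$. Then
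\[
\E[u_v\mid T,\sigma_w]=M_{vw}u_w,\qquad \E[u_vu_w^\top\mid T]=M_{vw}.
\]

Let $\cH$ be the Hilbert space of square integrable functions of the rooted tree with its roles. For $\phi\in\cH$, we denote by $\phi_v$ its value when the root is moved to $v$, and by $\phi[v]$ its value on the subtree $T_v$ with its roles. The tree is unimodular \cite{AL}, so an almost sure identity at the root holds almost surely at all nodes.

A \textbf{local function} is a function of a ball $G_R(i)$ and its roles that is bounded by a polynomial in $|G_R(i)|$. Local functions are dense in $\cH$. Let $\phi_G$ be the vector of the $n$ values of $\phi$ on the random graph, divided by $\sqrt n$. For vector-valued $\phi$ this is a matrix with $n$ rows, so that $U=u_G$. The random graph converges locally in probability to the tree \cite[Chapter~3]{vdH}, and ball sizes have bounded moments of all orders. Hence
\begin{equation}\label{eq:lln}
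\phi_G^\top\psi_G=\langle\phi,\psi\rangle+o_P(1)\qquad\text{for all local functions }\phi,\psi .
\end{equation}
A rule $S\in\cA$ acts on $\cH$ by $S\phi=\sum_vS_{ov}\phi_v$ and maps local functions to local functions. By \eqref{eq:lln}, this operator has norm at most $\sup_G\|S_G\|$, and its adjoint is given by the transposed rule.

\section{Analysis of the Best Linear Predictor}

In this section, we define the matrix $Q$, find its rank, and compare it with the Bayes accuracy.

\subsection{The Predictor Recurrence}

\begin{definition}
Conditionally on $T$, project each coordinate of $u_o$ orthogonally onto the span of the coordinates of the $u_v$ with $|v|=k$. Call the resulting vector $Y^{(k)}$, and put
\[
Q^{(k)}(T)=\E[Y^{(k)}Y^{(k)\top}\mid T],\qquad Q^{(k)}=\E\,Q^{(k)}(T),\qquad Q=\lim_{k\to\infty}Q^{(k)} .
\]
\end{definition}

\begin{lemma}\label{lem:pred}
\textup{(a)} We have $\E[(u_o-Y^{(k)})u_v^\top\mid T]=0$ for all $|v|\ge k$. The matrices $Q^{(k)}(T)$ decrease to a limit $Q(T)$, and $Y^{(k)}$ converges in $L^2$ to a vector $Y$ with $\E[YY^\top\mid T]=\E[Yu_o^\top\mid T]=Q(T)$.

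\textup{(b)} We have $Y^{(k)}=\sum_{|v|=k}L_vu_v$, where the matrices $L_v$ depend only on the first $k$ levels of $T$. They preserve $V_0$ and $V_0^\perp$, and on $V_0^\perp$ they commute with every matrix that commutes with all $M_a^\circ$. The sum $\sum_{|v|=k}\|L_v\|_F^2$ is bounded by a constant, and its expectation $e_k$ tends to $0$.

\textup{(c)} On $V_0$, both $Y$ and $Q(T)$ equal the indicator that $T$ is infinite. On $V_0^\perp$, with sums over the children $c$ of the root and $Q_c=M_{oc}Q(T_c)M_{co}$,
\begin{equation}\label{eq:rec}
\begin{split}
(I-Q(T))^{-1}&=I+\sum_c(I-Q_c)^{-1}Q_c,\\
(I-Q(T))^{-1}Y&=\sum_c(I-Q_c)^{-1}M_{oc}Y[c].
\end{split}
\end{equation}
The first recurrence, iterated $k$ times from $I$, gives $Q^{(k)}(T)$.
\end{lemma}

\begin{proof}
If $w$ lies below a node $v$ of depth $k$, the conditional mean of $u_w$ given $T$ and the roles up to depth $k$ is $M_{wv}u_v$. This proves the orthogonality in (a). Thus $Y^{(k)}$ is also the projection onto the closed span of all levels from $k$ on. These spans decrease, which gives the rest of (a).

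Given $T$, the constant coordinate is orthogonal to all the others, so we may treat $V_0$ and $V_0^\perp$ separately. On $V_0$ we take $L_v=1/n_k$, where $n_k$ is the size of level $k$. The assertions follow because $n_k$ tends to $0$ or to $\infty$.

On $V_0^\perp$, let $\kappa=1-\max_a\|M_a^\circ\|^2>0$. Consider the innovations $u_v-M_{vp}u_p$, where $|v|=k\ge1$ and $p$ is the parent of $v$. They are uncorrelated with each other and with level $k-1$, and each has covariance at least $\kappa I$. So the covariance matrix $[M_{vw}]$ of level $k$ is invertible, and $[L_v]=[M_{ov}][M_{vw}]^{-1}$. This gives the commutation property. Also, $Y^{(k)}-Y^{(k-1)}$ is the sum of $\sum_vL_v(u_v-M_{vp}u_p)$ and a linear function of level $k-1$. Therefore
\[
\kappa\sum_{|v|=k}\|L_v\|_F^2\le\E\big[|Y^{(k)}-Y^{(k-1)}|^2\mid T\big]=\tr\big(Q^{(k-1)}(T)-Q^{(k)}(T)\big),
\]
which proves (b).

The coefficients $L_v$ depend only on covariances, so for (c) we may replace the $u_v$ by a Gaussian Markov field with the same covariances. The branch of $c$ alone gives $u_o$ the posterior mean $M_{oc}Y^{(k-1)}[c]$ and the posterior covariance $I-M_{oc}Q^{(k-1)}(T_c)M_{co}\succeq\kappa I$. The branches are independent given $u_o$, so their likelihoods multiply. This is \eqref{eq:rec} at depth $k$, and we let $k\to\infty$.
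\end{proof}

By (b), the coordinates of $Y^{(k)}$ are local functions. We set them to zero on balls that are not trees.

\subsection{The Rank of $Q$}

Define the map
\[
\Gamma[X]=\sum_ad_aM_aXM_a^\top .
\]
For directed graphs it is $d_O(M_OXM_O^\top+M_O^\top XM_O)$, which is the recurrence in \eqref{eq:nps} applied to the role matrix.

Split $V_0^\perp$ orthogonally into minimal subspaces invariant under all $M_a$. On each of them, the Perron--Frobenius theorem gives a nonzero positive semi-definite eigenvector of $\Gamma$ for its spectral radius. The kernel of this eigenvector is invariant, so the eigenvector is positive definite. Grouping the subspaces with equal spectral radius, we obtain
\[
\R^q=V_0\oplus V_1\oplus\dots\oplus V_p,\qquad d=\rho_0>\rho_1>\dots>\rho_p,
\]
and matrices $D_\alpha$, positive definite on $V_\alpha$ and zero on $V_\alpha^\perp$, with $\Gamma[D_\alpha]=\rho_\alpha D_\alpha$. If $I_\alpha$ is the projector on $V_\alpha$, comparison with $D_\alpha$ gives
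\begin{equation}\label{eq:growth}
\E\sum_{|v|=k}\|M_{ov}I_\alpha\|_F^2=\tr\Gamma^k[I_\alpha]\le c\rho_\alpha^k .
\end{equation}
The matrices $L_v$ and $Q$ are block diagonal for this decomposition. We write $Y^\alpha=I_\alpha Y$.

Fix $\alpha$ with $\rho=\rho_\alpha>1$, and let $K_a$ be the restriction of $M_a$ to $V_\alpha$. For $g\in\cH\otimes V_\alpha$ and for linear maps $X:\R^q\to V_\alpha$, put
\[
\cB g=\sum_cK_{oc}\,g[c],\qquad \Lambda[X]=\sum_ad_aK_aXM_a^\top .
\]
The map $\Lambda$ is symmetric for the Frobenius inner product, and $\Lambda[D_\alpha]=\rho D_\alpha$.

\begin{lemma}\label{lem:transfer}
The operator $\cB$ is bounded, and $(I-t\cB)^{-1}$ is meromorphic in the disk $|t|<\rho^{-1/2}$. The limit $\mathcal P=\lim_{t\to1/\rho}(1-t\rho)(I-t\cB)^{-1}$ exists, and its range is $\cZ=\ker(\cB-\rho I)$. The elements of $\cZ$ are the vectors $\zeta^X=\mathcal P(Xu_o)$ with $\Lambda[X]=\rho X$. They satisfy
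\begin{equation}\label{eq:zeta}
\E[\zeta^X\mid\sigma_o]=Xu_o,\qquad \E[\zeta^XY^\top]=X .
\end{equation}
\end{lemma}

\begin{proof}
Write $\cB=\cB_1+\cB_0$ with $\cB_1g=\E[\cB g\mid\sigma_o]$. Given $\sigma_o$, the subtrees of the root, with their types and roles, form a Poisson process. If $\E[g\mid\sigma_o]=Xu_o$, the formulas for the mean and covariance of a Poisson sum give
\begin{equation}\label{eq:poisson}
\cB_1g=\Lambda[X]u_o,\qquad \E[(\cB_0g)(\cB_0g)^\top]=\Gamma\big[\E\,gg^\top\big].
\end{equation}
So $\cB_1$ is symmetric of finite rank, and $\|\cB_0^k\|\le c\rho^{k/2}$ by \eqref{eq:growth}. Since $\cB_1\cB_0=0$,
\[
(I-t\cB)^{-1}=(I-t\cB_0)^{-1}(I-t\cB_1)^{-1}.
\]
The first factor is analytic in the disk, and the second is rational with simple poles. This proves the assertions on $\mathcal P$ and $\cZ$, with $\zeta^X=(I-\cB_0/\rho)^{-1}Xu_o$. The first identity in \eqref{eq:zeta} follows.

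On vectors with zero mean given $\sigma_o$ we have $\cB^k=\cB_0^k$. Applying this to $\zeta^X-Xu_o$ shows that $\zeta^X$ is the $L^2$ limit of $\rho^{-k}\cB^k(Xu_o)=\rho^{-k}\sum_{|v|=k}K_{ov}Xu_v$. This vector is orthogonal to $u_o-Y^{(k)}$. Hence $\E[\zeta^XY^\top]=\E[\zeta^Xu_o^\top]=X$.
\end{proof}

\begin{theorem}\label{thm:rank}
The image of $Q$ is the sum of the spaces $V_\alpha$ with $\rho_\alpha>1$. In particular, $\rank Q=q$ if and only if $\rho_p>1$.
\end{theorem}

\begin{proof}
If $\rho_\alpha>1$, then \eqref{eq:zeta} with $X=D_\alpha$ shows that $x^\top Y\ne0$ for every nonzero $x\in V_\alpha$. If $\rho_\alpha\le1$, then the Cauchy--Schwarz inequality and \eqref{eq:growth} give
\[
\tr(Q^{(k)}I_\alpha)=\E\sum_{|v|=k}\tr(L_vM_{vo}I_\alpha)\le(c\,e_k\rho_\alpha^k)^{1/2}\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Comparison with the Bayes Estimator}

The Bayes estimator on the tree is the limit of the conditional means of $u_o$ given $T$ and the roles at depths $k$ and beyond. It is the estimator computed by belief propagation.

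\begin{theorem}\label{thm:gap}
If $\rho_1>1$, the mean square error of the Bayes estimator is strictly smaller than $\E|u_o-Y|^2=q-\tr Q$.
\end{theorem}

\begin{proof}
For every $k$, the vector $Y$ is a function of $T$ and the roles at depths $k$ and beyond. So it suffices to show that $Y$ is not the Bayes estimator. Let $V$ be the sum of the $V_\alpha$ with $\alpha\ge1$ and $\rho_\alpha>1$, and let a subscript $V$ denote the component in $V$. Choose $s$ maximizing $b=|u(s)_V|$. The $V$ component of the Bayes estimator has norm at most $b$. We show that $|Y_V|>b$ with positive probability.

Let $x$ be obtained from $u(s)$ by multiplying its component in $V_0^\perp$ by $1+\eta$. For small $\eta>0$, the numbers $\pi_t\,x^\top M_au(t)$ form a probability vector for each $a$. Give the root $N$ independent children, each with type $a$ with probability $d_a/d$, with a role drawn from this vector, and with the usual law below it. The resulting law of the subtrees is absolutely continuous with respect to the true one.

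Put $J_c=(I-Q_c)^{-1}Q_c$. Since $\E[Y[c]\mid T_c,\sigma_c]=Q(T_c)u_c$, each term of the second sum in \eqref{eq:rec} now has mean $(\E J_c)x_V$. The matrix $\E J_c\succeq\Gamma[Q]/d$ is positive definite on $V$, because $Q$ dominates a positive multiple of each relevant $D_\alpha$. By \eqref{eq:rec} and the law of large numbers, $Y_V\to x_V$ in probability as $N\to\infty$. Finally, $|x_V|=(1+\eta)b>b$.
\end{proof}

\section{An Upper Bound for All Similarity Measures}

In this section, we prove that eigenvectors of a neighborhood similarity measure cannot have overlap larger than $Q$. Some condition on the eigenvalues is needed, because every vector is an eigenvector of $S=0$.

\begin{definition}
A random eigenvalue $\lambda$ of a random symmetric $n\times n$ matrix is \textbf{thin} if for every $\eta>0$ there is $\delta>0$ such that, for all large $n$ and with probability at least $1-\eta$, at most $\eta n$ eigenvalues lie in $[\lambda-\delta,\lambda+\delta]$.
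\end{definition}

An eigenvalue that is separated by a fixed gap from all but $o(n)$ others is thin. No gap is required, however. If the spectral distribution has a limit, any eigenvalue converging to a point that is not an atom of this limit is thin.

\begin{theorem}\label{thm:upper}
Let $S$ be a linear combination of finitely many fixed neighborhood similarity measures, with coefficients in $[-1,1]$ that may depend arbitrarily on the graph. Let $m$ be fixed, and let $\Pi$ be the projector on the span of $m$ orthonormal eigenvectors of $S_G$ with thin eigenvalues. Then, for every $\eps>0$, whp
\[
U^\top\Pi U\preceq Q+\eps I .
\]
\end{theorem}

\begin{proof}
Fix $k$, and let $w$ be a coordinate of $u_o-Y^{(k)}$. Given $T$, the variable $w_v$ is a linear function of the $u_{v'}$ with $v'$ within distance $k$ of $v$, and its second moment is at most $1$. If $|v|\ge2k$, all these nodes have depth at least $k$, so $\E[w_ow_v\mid T]=0$ by Lemma~\ref{lem:pred}(a). For $P\in\cA$, whose entries depend only on $T$, it follows that
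\[
\langle w,Pw\rangle\le\E\sum_{|v|<2k}|P_{ov}|\le c_k\Big(\E\sum_vP_{ov}^2\Big)^{1/2},
\]
where $c_k^2$ is the expected number of nodes of depth less than $2k$. If also $0\preceq P\preceq I$, then \eqref{eq:lln} gives
\begin{equation}\label{eq:diffuse}
|P_Gw_G|^2\le w_G^\top P_Gw_G\le c_k\|P_G\|_F/\sqrt n+o_P(1).
\end{equation}

Let $x$ be a unit eigenvector with thin eigenvalue $\lambda$. Fix $\eta\in(0,1)$ and a corresponding $\delta$. We construct a finite deterministic list of rules $P\in\cA$ with $0\preceq P\preceq I$ such that, with probability at least $1-\eta-o(1)$, one of them satisfies
\begin{equation}\label{eq:capture}
|P_Gx-x|\le2\eta,\qquad \|P_G\|_F^2\le3\eta n .
\end{equation}
Take a cutoff $\chi$ such that whp $\rank(I-\chi_G)\le\eta n$. Then $\|\chi_GS_G\|\le b$ for a constant $b$. If $|\lambda|>b/\eta$, then $|\chi_Gx|\le\eta$, and $P=I-\chi$ satisfies \eqref{eq:capture}.

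Otherwise, round $\lambda$ and the coefficients of $S$ to a fine grid. This gives a rule $S'$, from a fixed finite subset of $\cA$, with $\|S'_G-\chi_G(S_G-\lambda I)\|\le\eta\delta/2$. Hence $|S'_Gx|\le\eta\delta/2$. By thinness and the bound on the rank of $I-\chi_G$, at most $2\eta n$ singular values of $S'_G$ are below $\delta/2$. On a fixed interval containing the spectra of all $S'^\top S'$, choose a polynomial $g$ with values in $[0,1]$, with $g\ge1-\eta$ on $[0,\delta^2/8]$ and $g\le\eta$ from $\delta^2/4$ on. Put $P=g(S'^\top S')$. The spectral measure of $x$ has mass at most $2\eta^2$ above $\delta^2/8$, so \eqref{eq:capture} holds again.

The bound \eqref{eq:diffuse} holds simultaneously for all rules in the list. With \eqref{eq:capture} it gives
\[
|x^\top w_G|\le2\eta+\big(c_k\sqrt{3\eta}\big)^{1/2}+o_P(1)
\]
on an event of probability at least $1-\eta-o(1)$. As $\eta$ is arbitrary, $x^\top w_G=o_P(1)$. Therefore $\Pi U=\Pi Y_G^{(k)}+o_P(1)$, and
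\[
U^\top\Pi U\preceq Y_G^{(k)\top}Y_G^{(k)}+o_P(1)I=Q^{(k)}+o_P(1).
\]
It remains to take $k$ large.
\end{proof}

\begin{remark}
On $V_0^\perp$ the bound remains true if $S$ also contains finitely many terms $\phi_G\phi_G^\top$, where $\phi$ is a bounded local function that does not depend on the roles. Subtracting the mean from the adjacency matrix is an example. Indeed, $P_G$ is then a bounded local rule plus a term of bounded rank built from role-independent local functions, and these functions are orthogonal to $w$. \hfill$\Box$
\end{remark}

\section{Construction of an Optimal Similarity Measure}

In this section, we show that $Q$ is attained. The predictor $Y^{(k)}$ uses the unknown roles, so it cannot be computed directly. We start from matrices that have only a bounded number of eigenvalues below any negative level. We then prove that local rules can transform the corresponding eigenvectors into the columns of $Y_G^{(k)}$, up to a small error.

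\subsection{Bethe Hessians}

Given square matrices $W_{ij}=W_{ji}^\top$ of norm less than $1$ on the edges of a graph, define the symmetric operator
\begin{equation}\label{eq:bethe}
(H(W)x)_i=x_i-\sum_{j\sim i}W_{ij}(I-W_{ji}W_{ij})^{-1}(x_j-W_{ji}x_i).
\end{equation}
A family $K=(K_a)$ with $K_{\bar a}=K_a^\top$ and $\|K_a\|<1$ provides such weights through the edge types. On a tree, substituting the path products $x_w=K_{wv}$ in \eqref{eq:bethe} gives
\begin{equation}\label{eq:inverse}
\sum_wH(K)_{ow}K_{wv}=1\{v=o\}\,I .
\end{equation}
We call $K$ \textbf{subcritical} if, in addition, the map $X\mapsto\sum_ad_aK_aXK_a^\top$ has spectral radius less than $1$. The following lemma is proved in Appendix~A.

\begin{lemma}\label{lem:bethe}
Let $K$ be subcritical, and let $\bar K$ be the matrix with blocks $\bar K_{ij}=n^{-1}\sum_aB^a_{\sigma_i\sigma_j}K_a$. Then $H(K)_G+\bar K\succeq-o_P(1)I$.
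\end{lemma}

The rank of $\bar K$ is at most $q$ times the size of the $K_a$. Let $\Delta$ be the diagonal rule with entries $1+\deg(i)$, and put $\tilde H(K)=\Delta^{-1/2}H(K)\Delta^{-1/2}$. This is a square array, of the size of the $K_a$, whose entries belong to $\cA$. We write $\tilde H(K)_-$ for its negative part, obtained by applying the function $x_-=\max(-x,0)$.

\subsection{Realizable Operators}

An operator $F=\sum_j\phi_j\langle\psi_j,\cdot\rangle$ on $\cH$, with finitely many local functions $\phi_j$ and $\psi_j$, is called \textbf{elementary}. We put $F_G=\sum_j\phi_{j,G}\psi_{j,G}^\top$. Its norm is a continuous function of two Gram matrices, so \eqref{eq:lln} gives $\|F_G\|=\|F\|+o_P(1)$.

\begin{definition}
An operator $\Phi$ on $\cH$ is \textbf{realizable} if for every $\eps>0$ there are $S\in\cA$ and an elementary $F$ such that $\|\Phi-F\|\le\eps$ and whp $\|S_G-F_G\|\le\eps$.
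\end{definition}

The realizable operators are compact. They form a norm closed linear space that is stable under adjoints and under multiplication by $\cA$. Testing on local functions shows that $\|S-F\|\le\eps$ in the definition, so each of them is a norm limit of elements of $\cA$. They are therefore also stable under products.

Let $\mathcal G$ be the set of products $Sh$, where $S\in\cA$ and $h$ is an entry of $\tilde H(K)_-$ for some subcritical $K$. Let $\mathcal J$ be the set of finite sums $\sum_j\Phi_j\Phi_j^*$ with $\Phi_j\in\mathcal G$. Let $\cH_*$ be the closed span of the ranges of the elements of $\mathcal G$. Finally, let $\cA'$ be the algebra of bounded operators on $\cH$ that commute with $\cA$. Since $\cH_*$ is invariant under $\cA$, its projector $P_*$ lies in $\cA'$.

\begin{lemma}\label{lem:real}
If a finite-dimensional subspace $\cY\subseteq\cH_*$ is invariant under $\cA'$, then its orthogonal projector $\Pi_\cY$ is realizable.
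\end{lemma}

\begin{proof}
We first show that the elements of $\mathcal G$ are realizable. Let $\tilde H=\tilde H(K)$ with $K$ subcritical. The matrix $\Delta_G^{-1/2}\bar K\Delta_G^{-1/2}$ equals $F_G$ for an array $F$ of elementary operators. By Lemma~\ref{lem:bethe}, $\tilde H_G+F_G\succeq-o_P(1)I$, and hence $\tilde H+F\succeq0$ by \eqref{eq:lln}.

Let $g$ be a polynomial within $\eps$ of $x_-$ on a fixed interval containing all the spectra involved. Then $F'=g(\tilde H)-g(\tilde H+F)$ is an array of elementary operators, since each of its terms contains a factor $F$. By \eqref{eq:lln}, $g(\tilde H_G)-g(\tilde H_G+F_G)=F'_G+o_P(1)$. The two positivity statements now give
\[
\|\tilde H_--F'\|\le2\eps,\qquad \|g(\tilde H_G)-F'_G\|\le\eps+o_P(1).
\]
So the elements of $\mathcal G$, and thus those of $\mathcal J$, are realizable.

Since $\cY\subseteq\cH_*$, some $J\in\mathcal J$ has a spectral projector $E$, for finitely many positive eigenvalues, with $\|\Pi_\cY E-\Pi_\cY\|\le\eps$. This projector has finite rank. It is realizable, being a norm limit of polynomials in $J$ without constant term. By hypothesis $\Pi_\cY$ commutes with $\cA'$. By von Neumann's double commutant theorem, it lies in the strong closure of $\cA$, so there is $S\in\cA$ with $\|(S-\Pi_\cY)E\|\le\eps$. The realizable operator $SE$ is within $2\eps$ of $\Pi_\cY$.
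\end{proof}

\subsection{Realizing the Predictor}

We verify the two hypotheses of Lemma~\ref{lem:real}, first for the vectors $\zeta^X$ and then for $Y$. We use the notation of Lemma~\ref{lem:transfer} for a block with $\rho=\rho_\alpha>1$. Operators on $\cH$ act on $\cH\otimes V_\alpha$ coordinate by coordinate.

\begin{lemma}\label{lem:pole}
We have $P\cZ\subseteq\cZ$ for every $P\in\cA'$, and $(I-P_*)\cZ=0$.
\end{lemma}

\begin{proof}
Let $\phi$ be a $V_\alpha$-valued local function of radius $R$, and put $\mathcal S_k\phi=\sum_{|v|=k}K_{ov}\phi_v$. For $k\ge R$, the ball of radius $R$ around a node of depth $k+1$ does not contain the root. Hence $\mathcal S_{k+1}\phi=\cB\mathcal S_k\phi$. The series $\sum_kt^k\mathcal S_k\phi$ therefore continues to the meromorphic function
\[
\xi_t(\phi)=\sum_{k<R}t^k\mathcal S_k\phi+t^R(I-t\cB)^{-1}\mathcal S_R\phi,\qquad |t|<\rho^{-1/2}.
\]
Put $\mathcal R\phi=\lim_{t\to1/\rho}(1-t\rho)\xi_t(\phi)$. By Lemma~\ref{lem:transfer}, $\mathcal R$ takes its values in $\cZ$. Its range is all of $\cZ$, since $\mathcal R(Xu_o)=\zeta^X$ when $\Lambda[X]=\rho X$.

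If $N$ is the degree of the root, then $\E(1+N)|\cB g|^2\le\E[(1+N)N^2]\,\E|g|^2$. So $\Delta^{1/2}\cB$ is bounded. As $(I-t\cB)^{-1}=I+t\cB(I-t\cB)^{-1}$, the function $\eta_t(\phi)=\Delta^{1/2}\xi_t(\phi)$ is also meromorphic in $L^2$. We claim that, away from the poles,
\begin{equation}\label{eq:solve}
\tilde H(tK)\,\eta_t(\phi)=\Delta^{-1/2}\phi .
\end{equation}
Indeed, $\E\sum_{|v|=k}|\phi_v|\le cd^k$. For small $t$ the series thus converges absolutely almost surely, and \eqref{eq:solve} follows from \eqref{eq:inverse}. The operator $\tilde H(tK)$ is analytic in norm for $|t|<1$, so the identity persists.

Let $P\in\cA'$, let $\psi$ be another local function, and let $t$ be real. The operator $\tilde H(tK)$ is symmetric, and $P$ commutes with it and with $\Delta^{-1/2}$. Applying \eqref{eq:solve} on either side gives
\begin{equation}\label{eq:sym}
\langle P\xi_t(\phi),\psi\rangle=\langle P\eta_t(\phi),\tilde H(tK)\eta_t(\psi)\rangle=\langle P\phi,\xi_t(\psi)\rangle .
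\end{equation}
Hence $\langle P\mathcal R\phi,\psi\rangle=\langle P\phi,\mathcal R\psi\rangle$. Take $P=I$ and finitely many $\psi$ that separate the points of $\cZ$. This shows that $\mathcal R$ extends to a bounded symmetric operator. For general $P$ we then get $P\mathcal R=\mathcal RP$, which proves the first assertion.

Now let $P=I-P_*$. For $0<t<\rho^{-1/2}$ the family $tK$ is subcritical, so $P\tilde H(tK)_-=0$. By \eqref{eq:sym},
\[
\langle P\xi_t(\phi),\phi\rangle=\langle P\eta_t(\phi),\tilde H(tK)P\eta_t(\phi)\rangle\ge0 .
\]
Since $\rho>1$, this holds on both sides of $t=1/\rho$, where $1-t\rho$ changes sign. Therefore $\langle P\mathcal R\phi,\phi\rangle=0$ for all local $\phi$. The operator $P\mathcal R$ is symmetric, so it is zero.
\end{proof}

\begin{lemma}\label{lem:Y}
If $\rho_\alpha>1$, the span $\cY_\alpha$ of the coordinates of $Y^\alpha$ lies in $\cH_*$ and is invariant under $\cA'$.
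\end{lemma}

\begin{proof}
Write $D=D_\alpha$, with its inverse taken on $V_\alpha$. For $\zeta\in\cZ$ and $k\ge1$, put
\[
\mathcal L_k\zeta=\sum_{|v|=k}L_vD^{-1}\zeta[v].
\]
Given the first $k$ levels and their roles, the vectors $\zeta^X[v]-Xu_v$ are independent and centered, with bounded second moments. By Lemma~\ref{lem:pred}(b),
\begin{equation}\label{eq:robust}
\E\Big|\mathcal L_k\zeta^X-\sum_{|v|=k}L_vD^{-1}Xu_v\Big|^2\le c\,e_k\longrightarrow0 .
\end{equation}
In particular, $\mathcal L_k\zeta^D\to Y^\alpha$.

Next we express $\mathcal L_k$ by local rules. Let $p$ be the parent of $v$, let $t=1/\rho$, and let $y$ be the value of $\zeta$ on the tree $T\setminus T_v$ rooted at $p$. The equation $\zeta=t\cB\zeta$ gives $\zeta_v=\zeta[v]+tK_{vp}y$ and $\zeta_p=y+tK_{pv}\zeta[v]$. Hence
\[
\zeta[v]=(I-t^2K_{vp}K_{pv})^{-1}(\zeta_v-tK_{vp}\zeta_p).
\]
So, for every cutoff $\chi$, the map $\chi\mathcal L_k$ agrees on $\cZ$ with an array of elements of $\cA$. Let $P\in\cA'$. It commutes with this array and with $\chi$, and it preserves $\cZ$. Letting $\chi$ increase to $I$ gives $P\mathcal L_k\zeta=\mathcal L_kP\zeta$, and thus
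\begin{equation}\label{eq:PY}
PY^\alpha=\lim_{k\to\infty}\mathcal L_kP\zeta^D .
\end{equation}
For $P=I-P_*$ the right side vanishes by Lemma~\ref{lem:pole}. So $\cY_\alpha\subseteq\cH_*$.

We prove the invariance by induction on $\alpha$. By Lemma~\ref{lem:pole}, $P\zeta^D=\zeta^X$ for some $X$ with $\Lambda[X]=\rho X$. If $\gamma>\alpha$, then \eqref{eq:growth} and the Cauchy--Schwarz inequality give
\[
\rho^k\|XI_\gamma\|=\Big\|\E\sum_{|v|=k}K_{ov}XI_\gamma M_{ov}^\top\Big\|\le c(\rho\rho_\gamma)^{k/2},
\]
so $XI_\gamma=0$. If $\gamma<\alpha$, then by \eqref{eq:zeta}
\[
XI_\gamma=\E[(P\zeta^D)(Y^\gamma)^\top]=\E[\zeta^D(P^*Y^\gamma)^\top]=0 .
\]
The last equality holds because $P^*$ preserves $\cY_\gamma$ by induction and $\E[\zeta^D(Y^\gamma)^\top]=DI_\gamma=0$.

Thus $X$ acts on $V_\alpha$ alone, and $\Gamma[X]=\rho X$. Put $C=D^{-1}X$. Using $\Gamma[D]=\rho D$ for the square terms and $\Gamma[DC]=\rho DC$ for the cross term, we find
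\[
\sum_ad_a\|D^{1/2}(CK_a-K_aC)D^{1/2}\|_F^2=(\rho+\rho-2\rho)\tr(DCDC^\top)=0 .
\]
So $C$ commutes with all $K_a$, and hence with all $L_v$. Now \eqref{eq:robust} and \eqref{eq:PY} give $PY^\alpha=CY^\alpha$.
\end{proof}

\subsection{The Optimal Measure}

\begin{theorem}\label{thm:lower}
Let $r=\rank Q$ and $0<\eps<1/2$. There is a bounded, positive semi-definite neighborhood similarity measure $S$ such that whp
\begin{enumerate}
\item exactly $r$ eigenvalues of $S_G$ lie in $[1-\eps,1+\eps]$, and all others lie in $[0,\eps]$;
\item the projector $\Pi$ on the dominant $r$-dimensional subspace satisfies $\|U^\top\Pi U-Q\|\le\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cY$ be the span of the coordinates of $Y$. By Theorem~\ref{thm:rank} and Lemmas~\ref{lem:real} and~\ref{lem:Y}, its projector is realizable. This projector is $\sum_{i,j}Q^+_{ij}Y_i\langle Y_j,\cdot\rangle$, where $Q^+$ is the pseudoinverse. Replacing $Y$ by $Y^{(k)}$ gives elementary operators that converge to it in norm. So for every $\delta>0$ there is $S'\in\cA$ such that, for each sufficiently large $k$, whp
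\[
\big\|S'_G-Y_G^{(k)}Q^+Y_G^{(k)\top}\big\|\le\delta .
\]
By \eqref{eq:lln}, both $Y_G^{(k)\top}Y_G^{(k)}$ and $U^\top Y_G^{(k)}$ converge to $Q^{(k)}$. For large $k$, the matrix $Y_G^{(k)}Q^+Y_G^{(k)\top}$ is therefore whp within $\delta$ of a projector of rank $r$ whose overlap is within $\delta$ of $QQ^+Q=Q$. Take $S=S'S'^\top$ with $\delta$ small.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} answer the two questions of \cite{MGHV} for the whole class of measures. The best overlap with $\Image Z$ is $Q$. If $\rho_p>1$, some measure has numerical rank $q$ and a dominant subspace that correlates with every direction of $\Image Z$. If $\rho_p\le1$, all measures miss the directions in $V_p$.

The measure in Theorem~\ref{thm:lower} is chosen with knowledge of the model. If a larger rank is allowed, it suffices to know the expected degrees and a compact set containing the parameters.

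\begin{corollary}\label{cor:universal}
Let $\Theta$ be a compact set of models $(q,\pi,B)$ with the same degrees $d_a$, and let $\eps>0$. There are an integer $m$ and a single bounded, positive semi-definite neighborhood similarity measure $S$ with the following property. In every model of $\Theta$, whp at most $m$ eigenvalues of $S_G$ exceed $\eps/2$, and the projector $\Pi$ for the eigenvalues above $\eps$ satisfies $U^\top\Pi U\succeq Q-3\eps I$.
\end{corollary}

\begin{proof}
Subcriticality depends only on the $d_a$. So the formula for any $J\in\mathcal J$ makes sense in every model of $\Theta$. It also defines a matrix $J_G$ on every graph, which is a uniform limit of bounded positive semi-definite local rules. By Lemma~\ref{lem:bethe}, in each model $J_G$ is within $o_P(1)$ of a matrix whose rank is bounded in terms of $J$ and $\Theta$.

Let $f(x)=x/(1+x)$, and let $O(J)$ be the matrix of $f(J)$ on the coordinates of $u_o$. As $s\to\infty$, the operator $f(sJ)$ increases to the projector on the closed range of $J$. The matrix of $\Pi_\cY$ on the coordinates of $u_o$ is $Q$, and $\cY\subseteq\cH_*$. So for each model there are $J\in\mathcal J$ and $k$ with $O(J)\succ Q^{(k)}-\eps I$.

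If $u$ is chosen continuously, both sides are continuous in the parameters. For the left side, approximate $f(J)$ uniformly by rules $P\in\cA$, whose matrices are $\E\sum_vP_{ov}M_{ov}$. Hence $O(J)\succ Q-\eps I$ in a neighborhood of the model. Cover $\Theta$ by finitely many such neighborhoods, and let $J$ be the sum of the corresponding operators. Since $f$ is operator monotone, $O(J)\succeq Q-\eps I$ on all of $\Theta$.

Choose a positive semi-definite $S\in\cA$ with $\sup_G\|S_G-J_G\|\le\eps/4$. The eigenvalue count follows. By the resolvent identity, $\|f(S_G)-f(J_G)\|\le\eps/4$. Since $f(S_G)\preceq\Pi+\eps I$ and $U^\top f(J_G)U=O(J)+o_P(1)$, the bound on the overlap follows as well.
\end{proof}

\section{Special Role Structures}

In this section, we evaluate $Q$ for some common structures and compare it with the overlap of the neighborhood pattern matrices \eqref{eq:nps}.

\subsection{Communities and Block Cycles}

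Let $\pi$ be uniform. An undirected community structure has $B=d((1-\lambda)\mathbf 1\mathbf 1^\top+q\lambda I)$, with $-1/(q-1)<\lambda<1$. Negative $\lambda$ gives a multipartite structure. A directed block cycle has $B^O=\frac d2((1-\lambda)\mathbf 1\mathbf 1^\top+q\lambda C)$, where $C$ is a cyclic permutation matrix. In all these cases each $M_a^\circ$ is $\lambda$ times an orthogonal matrix, and $\rho_1=d\lambda^2$. By \eqref{eq:rec}, $Q=\omega I$ on $V_0^\perp$, where
\[
\omega=\E\frac{\mathcal C}{1+\mathcal C},\qquad \mathcal C(T)=\sum_c\frac{\lambda^2\,\mathcal C(T_c)}{1+(1-\lambda^2)\,\mathcal C(T_c)} .
\]
By the series and parallel laws, $\mathcal C$ is the conductance from the root to infinity when an edge between levels $k-1$ and $k$ has resistance $(1-\lambda^2)\lambda^{-2k}$. This is the network of \cite{EKPS}. For $d\lambda^2>1$, we have
\begin{equation}\label{eq:bounds}
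\frac{1-\lambda^2}{(d-1)\lambda^2}\le1-\omega<\frac1{d\lambda^2}.
\end{equation}

For the left inequality, Jensen's inequality in the recurrence gives $\E\,\mathcal C\le(d\lambda^2-1)/(1-\lambda^2)$, and a second application bounds $\omega$. For the right one, take $\zeta=\zeta^{I_1}$. By \eqref{eq:poisson} and \eqref{eq:zeta}, $\E|\zeta|^2=(q-1)\rho_1/(\rho_1-1)$ and $\E\,\zeta^\top Y^1=q-1$, so the Cauchy--Schwarz inequality applies. Equality would make $Y^1$ proportional to $\zeta$. This is impossible, since $\E[\zeta u_o^\top\mid T]=\lim_kd^{-k}n_kI_1$ is unbounded.

For fixed $\lambda$, the error of every dominant subspace thus decays at best like $1/d$. In contrast, for two communities nonlinear procedures have an error that is exponentially small in $d$ \cite{CRV}, and the Bayes accuracy of the tree can be attained on the graph \cite{MNS,YP}.

\subsection{Weak Roles in Directed Graphs}

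In an undirected graph the minimal invariant subspaces are lines. Each eigenvalue $\lambda_j$ of $M$ contributes to the rank of $Q$ exactly when $d\lambda_j^2>1$. In a directed graph, a strong direction can make a weak one visible. For example, let $q=3$ and
\[
M_O^\circ=\begin{bmatrix}\lambda&\eta\\0&0\end{bmatrix},\qquad d\lambda^2>1,
\]
with $\lambda$ and $\eta$ small enough for $B^O$ to be positive. For $\eta=0$ we have $\rank Q=2$. For every $\eta\ne0$, the matrix and its transpose have no common eigenvector. So $V_0^\perp$ is minimal, and $\rho_1\ge d\lambda^2$ by the Rayleigh quotient of $\Gamma$ at $\operatorname{diag}(1,0)$. Hence $\rank Q=3$, however small $\eta$ is.

\subsection{The Neighborhood Pattern Similarity Measure}

Fix $k$ and $m$, let $|\beta|\le1$, and let $\Pi$ be the projector on $m$ dominant eigenvectors of the matrix $S_k$ in \eqref{eq:nps}. For each $\nu$, whp there are $m$ nodes of degree at least $\nu$ at mutual distances greater than $2$. The corresponding principal submatrix of $S_1$ is diagonal with entries at least $\nu$. Since $S_k\succeq S_1$, the $m$-th eigenvalue $\lambda_m$ of $S_k$ tends to infinity in probability. On the other hand, $U^\top S_kU$ stays bounded by \eqref{eq:lln}. Therefore
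\[
U^\top\Pi U\preceq\lambda_m^{-1}\,U^\top S_kU=o_P(1).
\]
At bounded degree, raw pattern counts of fixed length thus have overlap zero, while suitably weighted neighborhoods come arbitrarily close to $Q$.

\section{Conclusion and Future Work}

We determined the best overlap with the role subspace that a neighborhood similarity measure can achieve in a sparse block model. The entries of the measure may be arbitrary functions of the neighborhoods, yet its eigenvectors do no better than linear prediction on the limiting tree. This bound is approached by measures whose numerical rank is $\rank Q$.

Several questions remain. Theorem~\ref{thm:lower} is an existence result and gives no bound on the radius in terms of $\eps$. We have not treated radii that grow with $n$, or models in which degrees reveal roles. Finally, our bounds concern the dominant subspace. The clustering stage that follows is nonlinear, and its best misclassification rate is a separate problem.

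\section*{Appendix A}

We prove Lemma~\ref{lem:bethe}. For $i\ne j$, let $W_{ij}=K_a-\bar K_{ij}$ if there is an edge of type $a$ from $i$ to $j$, and $W_{ij}=-\bar K_{ij}$ if there is none. Given the roles, these weights on the complete graph are centered, and they are independent for distinct pairs. Define the non-backtracking operator
\[
(\mathbf By)_{ij}=\sum_{l\ne i,j}W_{jl}\,y_{jl}.
\]

\paragraph{Reduction to $\mathbf B$.}
Suppose that $\mathbf B$ has spectral radius less than $1$, and that $H(W)x=0$. Put $y_{ij}=(I-W_{ji}W_{ij})^{-1}(x_j-W_{ji}x_i)$. Then $x_j=y_{ij}+W_{ji}y_{ji}$ identically, while $x_j=\sum_lW_{jl}y_{jl}$ by \eqref{eq:bethe}. So $y=\mathbf By$, which forces $y=0$ and $x=0$. The same argument applies to $sW$ for $0\le s\le1$. Since $H(0)=I$, continuity gives $H(W)\succ0$.

The blocks of $H(W)-H(K)_G-\bar K$ are $O(1/n)$ on the edges of $G$, $O((1+\deg i)/n)$ on the diagonal, and $O(n^{-3})$ elsewhere. The maximum degree is whp $O(\log n)$, so this difference has norm $o_P(1)$. It therefore suffices to show that whp $\|\mathbf B^\ell\|_F<1$ for some $\ell$.

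\paragraph{Weights of paths.}
Choose $\theta<1$ such that all $\|K_a\|<\theta$ and the map $\Gamma_K[X]=\sum_ad_aK_aXK_a^\top$ has spectral radius less than $\theta^2$. For large $n$ we always have $\|W_{ij}\|\le\theta$, and $\|W_{ij}\|\le c/n$ if $ij$ is not an edge of $G$. For $X\succeq0$,
\[
\E[W_{ij}XW_{ij}^\top\mid\sigma]\preceq n^{-1}\sum_aB^a_{\sigma_i\sigma_j}K_aXK_a^\top .
\]
Write $W_\gamma$ for the product of the weights along a walk $\gamma$. Let $\gamma$ be a simple path or a cycle with $l$ edges. Bound the factor $B^a$ of its last edge by $cd_a$, and average over the interior roles using $B^a\pi=d_a\mathbf 1$. This gives
\begin{equation}
\E\big[\|W_\gamma\|_F^2\mid\text{roles of the endpoints}\big]\le cn^{-l}\tr\Gamma_K^l[I]\le c'(\theta^2/n)^l.\tag{A.1}
\end{equation}

\paragraph{Removing tangles.}
Put $\ell=\lceil2\log n/\log(1/\theta)\rceil$ and $h=\lceil\sqrt{\log n}\,\rceil$. As in \cite{BLM}, a graph is tangle-free if each of its balls of radius $h$ contains at most one cycle. In such a graph, two given nodes are joined by at most two non-backtracking walks of a given length up to $h$. A first moment count shows that $G$ is tangle-free except with probability at most $c^h/n$.

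Each block of $\mathbf B^\ell$ is a sum of products $W_\gamma$ over non-backtracking walks of length $\ell$ in the complete graph. Let $E(\gamma)$ be the set of edges that $\gamma$ uses more than once. Put $W'_\gamma=W_\gamma$ if $G\cap E(\gamma)$ is tangle-free, and $W'_\gamma=0$ otherwise. Replacing $W_\gamma$ by $W'_\gamma$ gives a matrix $\mathbf B'$ that whp equals $\mathbf B^\ell$. We have
\[
\E\|\mathbf B'\|_F^2\le n\sum_{\gamma,\gamma'}\big|\E\tr\big(W'_\gamma(W'_{\gamma'})^\top\big)\big|,
\]
where the two walks have the same first node and the same last node. If some edge is traversed only once in total, the term is linear in its weight, and neither truncation depends on that edge. Such a term vanishes.

Split each remaining term according to the set $E_0$ of edges of $E(\gamma)\cup E(\gamma')$ that are absent from $G$. A triple $(\gamma,\gamma',E_0)$ contributes only if $E(\gamma)\setminus E_0$ and $E(\gamma')\setminus E_0$ are tangle-free. Suppose that the union of the walks has $e$ edges and $e+1-x$ nodes, and that the edges of $E_0$ are traversed $f$ times in total. Then $x\ge0$ and $f\ge2|E_0|$.

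\paragraph{The contribution of one triple.}
In the union of the walks, mark the two endpoints, the ends of the edges of $E_0$, and the nodes of degree at least $3$. Only the endpoints can be leaves, so there are at most $2x$ nodes of the last kind. The marks thus cut the union into at most $3x+f+1$ chains. A non-backtracking walk that enters a chain traverses all of it, and each chain is traversed at least twice in total.

Bound each traversal of an edge of $E_0$ by $c/n$. For every other chain, keep two traversals, and bound the remaining ones by $\theta$ per edge. Given the roles of the marked nodes, the weights of distinct chains are independent. By (A.1), the triple contributes at most
\[
c^{x+f+1}\,n^{-f}\,\theta^{2\ell-f-2(e-|E_0|)}\,(\theta^2/n)^{e-|E_0|}\le c_1^{x+f+1}\,\theta^{2\ell}\,n^{-e-f/2}.
\]

\paragraph{Counting triples.}
The marked union is described by a multigraph with at most $3x+f+1$ edges and by their lengths, which are at most $2\ell$. The sets $E_0$, $E(\gamma)$ and $E(\gamma')$ are unions of chains. All of this can be chosen in at most $\ell^{c(x+f+1)}$ ways and embedded in at most $n^{e+1-x}$ ways.

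The walk $\gamma$ makes at most $3x+2f+1$ traversals of chains that lie in $E_0$ or that it uses only once. Between them it moves in the tangle-free graph $E(\gamma)\setminus E_0$. Cut these stretches into pieces of length at most $h$. There are at most $\ell/h+3x+2f+2$ pieces, and each is determined by its length, its last node and one of two choices. The same holds for $\gamma'$. So the number of triples is at most $n^{e+1-x}\ell^{c(x+f+1+\ell/h)}$.

Since $\ell^{c\ell/h}=n^{o(1)}$ and $\theta^{2\ell}\le n^{-4}$, summing over $e\le2\ell$, $x$ and $f$ gives
\[
\E\|\mathbf B'\|_F^2\le n^{2+o(1)}\,\theta^{2\ell}\sum_{x,f\ge0}\Big(\frac{\ell^c}{n}\Big)^x\Big(\frac{\ell^c}{\sqrt n}\Big)^f\longrightarrow0 .
\]
By Markov's inequality, whp $\|\mathbf B^\ell\|_F<1$, which proves the lemma. \hfill$\Box$

\end{document}
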